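\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}^2}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Non-convex energy functions with convex integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the functional $\int_\Omega f(\nabla y)\,dx$ is convex under Dirichlet boundary conditions. It is enough that $f$ be a convex function plus a null Lagrangian, and this is how Henrion and Kru\v{z}\'{\i}k obtained uniqueness of minimizers for a double well energy. We prove that on $\R^{2\times2}$ this decomposition is also necessary, for every continuous $f$ with $f(X)=o(|X|^4)$. The growth condition is optimal: we construct a polyconvex quartic double well whose functional is strictly convex, and which has no such decomposition. In every dimension we characterize the functions of subcubic growth that have a convex functional. As an application, a coercive quasiconvex planar energy of growth $1<p<4$ either has the decomposition, or has several global minimizers under a suitable smooth load, whatever the domain and the boundary data.
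\end{abstract}

\section{Introduction}

Many models of elasticity and of phase transitions lead to the minimization of
\[
I(y):=\int_\Omega f(\nabla y(x))\,dx
\]
over maps $y:\Omega\to\R^m$ with prescribed boundary values. Here $\Omega\subset\R^n$ is a bounded Lipschitz domain and $f:\R^{m\times n}\to\R$ is continuous. Existence of minimizers is well understood in terms of quasiconvexity and polyconvexity \cite{Ball,Dac}. Much less is known about uniqueness, which can fail even for strictly polyconvex $f$ \cite{Spadaro}.

Henrion and Kru\v{z}\'{\i}k \cite{HK} showed that the double well $|X-X_1|^2|X-X_2|^2$, whenever it is polyconvex, is the sum of a strictly convex function and a null Lagrangian, i.e.\ an affine combination of minors. The integral of a null Lagrangian depends only on the boundary values. Hence $I$ is strictly convex on each Dirichlet class and its minimizer is unique. It is natural to ask whether this is the only way in which a non-convex energy can have a convex functional.

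To state the question, let
\[
F(X,Y):=f(X+Y)+f(X-Y)-2f(X).
\]
We call $f$ \emph{integral convex} if
\begin{equation}\label{ic}
\int_\Omega F(\nabla u,\nabla\varphi)\,dx\ge0\qquad\text{for all } u\in W^{1,\infty}(\Omega;\R^m),\ \varphi\in W_0^{1,\infty}(\Omega;\R^m).
\end{equation}
By scaling and extension, this does not depend on $\Omega$. If $|f|\le C(1+|\cdot|^p)$, then \eqref{ic} implies, by density and continuity, that $I$ is convex on every class $y_0+W^{1,p}_0(\Omega;\R^m)$. Conversely, convexity on one such class gives \eqref{ic} on any ball compactly contained in $\Omega$.

The name is due to B\"ogelein, Dacorogna, Duzaar, Marcellini and Scheven \cite{BDDMS}. They identified integral convexity as the condition governing the existence of variational solutions of the gradient flow, and gave non-convex examples. Kim and Yan \cite{KY} compared it with the classical convexity notions. In particular, quasiconvex quadratic forms are integral convex, and for $m,n\ge3$ they need not be polyconvex. For planar integrands depending on $x$, namely $|X|^2+a(x)\det X$, Bevan, Kru\v{z}\'{\i}k and Valdman \cite{BKV1,BKV2} found convex functionals that no pointwise inequality explains. Their examples rely on the geometry of the coefficient $a$. For autonomous integrands we know of no earlier characterization, even in the plane.

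In this paper we show that for $m=n=2$ the answer depends on the growth of $f$, and that the threshold is exactly four. If $f(X)=o(|X|^4)$, then $f$ is integral convex if and only if $f-\kappa\det$ is convex for some constant $\kappa$. Among polynomials of degree four this is false, already for polyconvex double wells.

The first statement is proved in Section \ref{sec:dim2}. Section \ref{sec:high} gives a necessary and sufficient condition in all dimensions, under subcubic growth, and treats frame-invariant energies. The quartic double well is constructed in Section \ref{sec:quartic}. It rests on a Korn-type inequality in which one of the two gradients is subject to no a priori bound. In Section \ref{sec:unique} we draw the consequences for uniqueness of minimizers under dead loads.

We write $|X|$ for the Frobenius norm, $I_2$ for the $2\times2$ identity matrix, $\adj X$ for the transposed cofactor matrix, and $a\otimes b$ for the dyadic product. For $P,Q\in\mathbb C^2$ we put $P\wedge Q:=P_1Q_2-P_2Q_1$. The disc with centre $x$ and radius $t$ is $B(x,t)$, and $B_t:=B(0,t)$. The mean of $v$ over $B$ is $\langle v\rangle_B$, the Hardy--Littlewood maximal operator is $M$, and $\mathcal L^n$ is Lebesgue measure. Growth conditions refer to $|X|\to\infty$. We often use that a real-valued quasiconvex function is rank-one convex and continuous \cite[Chapter 5]{Dac}.

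\section{The 2x2 case}\label{sec:dim2}

We regard the pair $(u,\varphi)$ in \eqref{ic} as a single map, and accordingly $(X,Y)$ as a matrix in $\R^{2m\times n}$. The rank-one directions are then $(b\otimes\nu,a\otimes\nu)$, with $a,b\in\R^m$ and $\nu\in\R^n$. The first lemma holds in all dimensions.

\begin{lemma}\label{lem:G}
Let $f$ be integral convex and $f(X)=o(|X|^p)$, where $p>2$. There is a quasiconvex $G:\R^{2m\times n}\to\R$ such that $G\le F$, $G(X,0)=0$ for all $X$, and
\begin{equation}\label{Gbound}
G(X,Y)\le\omega(R)\,R^{p-2}\,|Y|^2\qquad\text{for }|X|,|Y|\le R,
\end{equation}
where $\omega(R)\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $G(X,Y)$ be the infimum of $\langle F(X+\nabla v,Y+\nabla\varphi)\rangle_\Omega$ over $v,\varphi\in W_0^{1,\infty}(\Omega;\R^m)$. For a continuous $F$, this formula defines either a real-valued quasiconvex function or the constant $-\infty$, see \cite[Appendix]{KP} and \cite[Chapter 6]{Dac}. Clearly $G\le F$. By \eqref{ic} and $F(X,0)=0$ we have $G(X,0)=0$, so the first case occurs.

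Let $\eta$ be a product of smooth, even, compactly supported probability densities, one for each entry of $X$. Put $\eta_R:=R^{-mn}\eta(\cdot/R)$ and $f_R:=f*\eta_R$. Since $G(\cdot,Y)$ is convex in each entry, Jensen's inequality gives
\[
G(X,Y)\le\int G(X-Z,Y)\,\eta_R(Z)\,dZ\le f_R(X+Y)+f_R(X-Y)-2f_R(X).
\]
On the ball of radius $2R$ we have $|\nabla^2f_R|\le CR^{-2}\sup_{|Z|\le CR}|f(Z)|=o(R^{p-2})$. This proves \eqref{Gbound}.
\end{proof}

\begin{lemma}\label{lem:indep}
If $n=2$ and $p=4$, then $G(X,Y)$ does not depend on $X$.
\end{lemma}

\begin{proof}
For fixed $X,Y,\nu$, the function $\Gamma(b,a):=G(X+b\otimes\nu,Y+a\otimes\nu)$ is convex, so $2\Gamma(b,a)\le\Gamma(2b,0)+\Gamma(0,2a)$. A convex function that is bounded above is constant. Hence
\begin{equation}\label{parallel}
\text{if $\Gamma(\cdot,0)$ is constant, then so is $\Gamma(\cdot,a)$ for every $a$.}
\end{equation}
For $Y=0$ this gives
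\begin{equation}\label{normal}
G(X+b\otimes\nu,a\otimes\nu)=G(X,a\otimes\nu)\qquad\text{for all }X,a,b,\nu.
\end{equation}

Now let $\nu,\tau$ be an orthonormal basis of $\R^2$, and let $a,c\in\R^m$. For $t>0$ put $\nu_t:=\nu+t\tau$ and $b:=-c/t$. We split $(c\otimes\tau,a\otimes\nu)$ in the rank-one direction $(b\otimes\nu_{2t},a\otimes\nu_{2t})$. Since $c\otimes\tau+b\otimes\nu_{2t}=b\otimes\nu_t$, we obtain
\[
2G(c\otimes\tau,a\otimes\nu)\le G(b\otimes\nu_t,\,2a\otimes\nu_t)+G(c\otimes\tau-b\otimes\nu_{2t},\,-2t\,a\otimes\tau).
\]
The first term equals $G(0,2a\otimes\nu_t)$ by \eqref{normal}. By \eqref{Gbound} with $R=C/t$, the second is at most $o(t^{-2})\,t^2$ as $t\to0$. Letting $t\to0$ and using \eqref{normal} again, we get
\[
2G(X,a\otimes\nu)\le G(0,2a\otimes\nu)\qquad\text{for all }X.
\]
Thus $G(\cdot,a\otimes\nu)$ is rank-one convex and bounded above, hence constant. The same holds with $\tau$ in place of $\nu$.

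A general $Y$ equals $Y\tau\otimes\tau+Y\nu\otimes\nu$. We apply \eqref{parallel} at the base point $(X,Y\tau\otimes\tau)$, with $a=Y\nu$, and find $G(X+b\otimes\nu,Y)=G(X,Y)$ for all $b\in\R^m$. As $\nu$ is an arbitrary unit vector, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:plane}
Let $f:\R^{2\times2}\to\R$ be continuous, with $f(X)=o(|X|^4)$. Then $f$ is integral convex if and only if $f-\kappa\det$ is convex for some $\kappa\in\R$.
\end{theorem}

\begin{proof}
Sufficiency holds because $\det$ is a null Lagrangian. Let $f$ be integral convex. By Lemmas \ref{lem:G} and \ref{lem:indep}, the function $g:=G(0,\cdot)$ is quasiconvex, and
\begin{equation}\label{crit}
g(0)=0,\qquad f(X+Y)+f(X-Y)-2f(X)\ge g(Y)\quad\text{for all }X,Y.
\end{equation}
The same inequality holds for a mollification $f_\varepsilon$ of $f$. Put $q_X(Y):=\nabla^2f_\varepsilon(X)[Y,Y]$. Then $g(\pm tY)\le t^2q_X(Y)+o(t^2)$ as $t\to0$, for all $X$ and $Y$. We claim that
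\begin{equation}\label{ratio}
\frac{q_{X_1}(Y_1)}{\det Y_1}\ge\frac{q_{X_2}(Y_2)}{\det Y_2}\qquad\text{for all }X_1,X_2,\text{ whenever }\det Y_1>0>\det Y_2.
\end{equation}
The polynomial $s\mapsto\det(Y_1-sY_2)$ has a positive root, and \eqref{ratio} is unchanged when $Y_2$ is rescaled. So we may assume that $Y_1-Y_2$ has rank one. The determinant is then affine on the segment $[Y_1,Y_2]$. Hence, for some $\theta\in(0,1)$, the matrix $Y_0:=\theta Y_1+(1-\theta)Y_2$ satisfies
\[
0=\det Y_0=\theta\det Y_1+(1-\theta)\det Y_2 .
\]
Using the rank-one convexity of $g$ twice, we get
\[
0\le g(tY_0)+g(-tY_0)\le2t^2\big(\theta q_{X_1}(Y_1)+(1-\theta)q_{X_2}(Y_2)\big)+o(t^2).
\]
Division by $2t^2\theta\det Y_1$ and the limit $t\to0$ give \eqref{ratio}.

Choose $2\kappa_\varepsilon$ between the supremum of the right-hand side of \eqref{ratio} and the infimum of its left-hand side. Then $q_X(Y)\ge2\kappa_\varepsilon\det Y$ for invertible $Y$, and by continuity for all $Y$. This says that $f_\varepsilon-\kappa_\varepsilon\det$ is convex. In particular $2\kappa_\varepsilon\det Y\le f_\varepsilon(Y)+f_\varepsilon(-Y)-2f_\varepsilon(0)$. Taking $\det Y=\pm1$ shows that $\kappa_\varepsilon$ stays bounded as $\varepsilon\to0$. For any limit point $\kappa$, the function $f-\kappa\det$ is convex.
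\end{proof}

\begin{remark}
Let $H:\R\to\R$ be convex, with $H(t)=o(t^2)$. Then $|X|^2+H(\det X)$ is integral convex if and only if $H'(+\infty)-H'(-\infty)\le4$. Indeed, for a convex $\tilde H$, the function $|X|^2+\tilde H(\det X)$ is convex exactly when $\tilde H$ is $2$-Lipschitz. For sufficiency, write $\tilde H$ as a supremum of affine functions. For necessity, take second differences at $X=\diag(t,1)$ in off-diagonal directions $Y$ with $Y_{12}=\pm Y_{21}$. The same constant $4$ was found in \cite{BKV1} for coefficients $a(x)$ taking two values.
\end{remark}

\section{Higher dimensions}\label{sec:high}

Condition \eqref{crit} survives in every dimension. It replaces \eqref{ic} by a pointwise inequality, in which the map $u$ no longer appears.

\begin{theorem}\label{thm:general}
Let $f:\R^{m\times n}\to\R$ be continuous. Assume that $f(X)=o(|X|^3)$, or that $n=2$ and $f(X)=o(|X|^4)$. Then $f$ is integral convex if and only if \eqref{crit} holds for some quasiconvex $g:\R^{m\times n}\to\R$.
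\end{theorem}

\begin{proof}
If \eqref{crit} holds, the integral in \eqref{ic} is at least $\int_\Omega g(\nabla\varphi)\,dx\ge0$. For the converse, it suffices to show that the function $G$ of Lemma \ref{lem:G} does not depend on $X$. For $n=2$ this is Lemma \ref{lem:indep}. For $p=3$, the function $t\mapsto G(X+t\,b\otimes\nu,Y)$ is convex, and by \eqref{Gbound} it is at most $o(|t|)$ as $t\to\pm\infty$. It is therefore constant.
\end{proof}

\begin{remark}
For $m,n\ge3$ the exponent $3$ is optimal. A $3\times3$ minor is integral convex, but for suitable $Y$ its second difference is a non-zero linear function of $X$.
\end{remark}

\begin{remark}
Theorem \ref{thm:plane} does not extend to $\R^{m\times2}$ for large $m$, even with quadratic growth. Let $m$ be even. Identify $\R^2$ with $\mathbb C$, $\R^m$ with $\mathbb C^{m/2}$, and $\nabla y$ with $(z,w)=(\partial y,\bar\partial y)$. Let $\|\cdot\|$ be the $\ell^{3/2}$ norm on $\R^m$. By \cite{BCL}, $\|w+w'\|^2+\|w-w'\|^2-2\|w\|^2\ge\|w'\|^2$. The Beurling transform is bounded on $L^2(\ell^{3/2})$ by \cite{BCP}, so $\int\|\partial\varphi\|^2\le K\int\|\bar\partial\varphi\|^2$ for test maps $\varphi$, with $K$ independent of $m$. Put
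\[
f(z,w):=2K\|w\|^2-m^{-2/3}\min_{\epsilon\in\{-1,1\}^m}(\epsilon\cdot z)^2 .
\]
By H\"older's inequality, the second difference of $f$ in the direction $(z',w')$ is at least $2K\|w'\|^2-2\|z'\|^2$. Hence $f$ is integral convex.

Suppose that $f-q$ is convex, where $q$ is a rank-one convex quadratic form, for instance a combination of $2\times2$ minors. Near a generic point of $\epsilon^\perp$ the minimum is attained at $\epsilon$, so $q(\epsilon,0)\le-m^{4/3}$. Averaging over $\epsilon$ gives $\sum_iq(e_i,0)\le-m^{4/3}$. Convexity at the origin gives $q(0,e_i)\le2K$. The matrices $(e_i,\pm e_i)$ have rank one, so $q(e_i,0)+q(0,e_i)\ge0$. Therefore $m^{4/3}\le2Km$, which is false for large $m$. We do not know whether the decomposition is necessary on $\R^{3\times2}$ under subquartic growth.
\end{remark}

\subsection{The frame-invariant case}

We call $f:\R^{3\times n}\to\R$ frame invariant if $f(RX)=f(X)$ for all $X$ and all $R\in\mathrm{SO}(3)$. This covers three-dimensional bodies ($n=3$) and membranes ($n=2$).

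\begin{corollary}\label{cor:frame}
Let $f:\R^{3\times n}\to\R$ be frame invariant and satisfy the assumptions of Theorem \ref{thm:general}. Then $f$ is integral convex if and only if it is convex.
\end{corollary}

\begin{proof}
Let $f$ be integral convex, and let $g$ be as in \eqref{crit}. Each of the eight matrices $D=\diag(\pm1,\pm1,\pm1)$ equals $\pm R$ for some rotation $R$. Hence $g(DY)\le F(RX,\pm RY)=F(X,Y)$. Since $g$ is convex in each row, $0=g(0)\le\frac18\sum_Dg(DY)\le F(X,Y)$. So $f$ is midpoint convex, hence convex. The converse is clear.
\end{proof}

\section{A quartic double well}\label{sec:quartic}

We now show that Theorem \ref{thm:plane} fails at growth four. As in the work of Alibert and Dacorogna \cite{AD}, we perturb a borderline integrand and absorb the perturbation with an integral estimate. Our borderline integrand is convex, and its Hessian degenerates at two matrices that are not rank-one connected. The two degenerate directions have determinants of opposite signs, so no multiple of $\det$ improves both. The difficulty is that in \eqref{ic} the map $u$ is entirely free wherever $\nabla\varphi$ vanishes.

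\subsection{A Korn-type inequality}

For smooth maps $u,\varphi:\R^2\to\R^2$ we define the defect
\[
e(u,\varphi):=|\nabla u\adj\nabla\varphi-\nabla\varphi|+|\partial_2\varphi_1|+|\partial_1\varphi_2|+\big||\partial_1\varphi_1|-|\partial_2\varphi_2|\big| .
\]
It is positively $1$-homogeneous in $\varphi$. It is unchanged when the indices $1$ and $2$ are exchanged simultaneously in $x$, $u$ and $\varphi$. Writing out the entries of the first term, we get
\begin{equation}\label{brackets}
\begin{aligned}
\nabla u_1\wedge\nabla\varphi_1&=O(e),&\qquad\nabla u_1\wedge\nabla\varphi_2&=\partial_1\varphi_1+O(e),\\
\nabla u_2\wedge\nabla\varphi_1&=-\partial_2\varphi_2+O(e),&\qquad\nabla u_2\wedge\nabla\varphi_2&=O(e).
\end{aligned}
\end{equation}

Fix $q:=3/2$. We call a sequence of smooth pairs $(u^j,\varphi^j)$ \emph{admissible, with limit $\varphi$}, if
\[
\varphi^j\rightharpoonup\varphi\ \text{ in }W^{1,q}_{\rm loc}(\R^2;\R^2),\qquad e^j:=e(u^j,\varphi^j)\to0\ \text{ in }L^q_{\rm loc}(\R^2),
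\]
and $\langle\nabla\varphi\rangle_{B_1}$ is invertible. No bound on $u^j$ is assumed. The first lemma uses compensated compactness in the manner of Murat and Tartar \cite{Tartar}.

\begin{lemma}\label{lem:affine}
The limit of an admissible sequence is affine.
\end{lemma}

\begin{proof}
We have $\nabla\varphi=\diag(r(x_1),s(x_2))$, and neither $r$ nor $s$ vanishes identically. Put
\[
P^j:=\exp(iu_1^j)\,\nabla\varphi_1^j,\qquad Q^j:=\exp(iu_1^j)\,\nabla\varphi_2^j .
\]
Along a subsequence, $P^j\rightharpoonup(\rho,0)$ and $Q^j\rightharpoonup(0,\sigma)$ in $L^q_{\rm loc}$. By \eqref{brackets}, $\curl P^j=O(e^j)$ and $\curl Q^j=iP_1^j+O(e^j)$. Hence $\partial_2\rho=0$ and $\partial_1\sigma=i\rho$, that is,
\[
\rho=p'(x_1),\qquad\sigma=ip(x_1)+\sigma_0(x_2),\qquad p\in W^{1,q}_{\rm loc}(\R),\quad\sigma_0\in L^q_{\rm loc}(\R).
\]

We claim that $P^j\wedge Q^j\to\rho\sigma$ in distributions. On a given disc, the Helmholtz decomposition gives $P^j=\nabla p^j+R^j$ with $R^j\to0$ in $W^{1,q}$ and, after adding constants, $p^j\rightharpoonup p$ in $W^{1,q}$. The space $W^{1,q}$ embeds compactly in $L^3=(L^q)^*$. Also $Q^j$ and $\curl Q^j$ converge weakly in $L^q$. So for a test function $\zeta$ on the disc,
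\[
\int\zeta\,P^j\wedge Q^j\,dx=-\int p^j\curl(\zeta Q^j)\,dx+o(1)\ \longrightarrow\ -\int p\,\partial_1(\zeta\sigma)\,dx=\int\zeta\rho\sigma\,dx .
\]
The same argument applies when the first factor is replaced by $\nabla\varphi_1^j$, and when the second is replaced by $\overline{Q^j}$ or $\nabla\varphi_2^j$. We may therefore pass to the limit in the identities
\[
P^j\wedge\overline{Q^j}=\nabla\varphi_1^j\wedge\nabla\varphi_2^j,\qquad P^j\wedge\nabla\varphi_2^j=\nabla\varphi_1^j\wedge Q^j,
\]
and we obtain $\rho\bar\sigma=rs$ and $\rho s=r\sigma$ almost everywhere.

The set $E:=\{r\ne0\}\subset\R$ has positive measure. The first identity shows that $\rho\neq0$ a.e.\ on $E$. The second reads
\[
(\rho/r)(x_1)\,s(x_2)=ip(x_1)+\sigma_0(x_2)\qquad\text{a.e.\ on }E\times\R .
\]
Suppose that $s$ is not constant. Comparing two values of $x_2$ shows that $\rho/r$ is constant a.e.\ on $E$. Then so is $p$, and hence $\rho=p'=0$ a.e.\ on $E$. This is a contradiction, so $s$ is constant. By symmetry, $r$ is constant too.
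\end{proof}

Lemma \ref{lem:affine} does not exclude a slow drift of $\nabla\varphi^j$ over many scales. To rule this out we move to the target of $\varphi^j$, where \eqref{brackets} becomes a linear elliptic system.

\begin{lemma}\label{lem:strong}
For an admissible sequence, $\nabla\varphi^j$ converges in $L^1_{\rm loc}$ to a constant matrix.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:affine} and homogeneity, we may assume that $\varphi(x)=Ax$ with $|Ax|\ge|x|$ for all $x$. By scaling and the $L^q$ bound, it suffices to prove that $\nabla\varphi^j\to A$ in measure on $B_1$. Let $\eta\in C_c^\infty(B_1)$ be a radial probability density and $\eta_t:=t^{-2}\eta(\cdot/t)$. Put $\Phi(A'):=A'/|\det A'|$. This is an involution of the set of invertible matrices, hence injective.

\emph{Step 1: the image measure.} Let $R:=|A|+4$ and $V:=B_{R+3}$. By Fubini's theorem and the Sobolev embedding on circles, there are discs $U_j=B_{R_j}$, with $R+1\le R_j\le R+2$, such that $\sup_{\partial U_j}|\varphi^j-\varphi|\to0$. For large $j$, the curve $\varphi^j(\partial U_j)$ does not meet $B_R$. Let $\mu^j$ be the image under $\varphi^j$ of the matrix-valued measure $\mathbf 1_{U_j}\nabla\varphi^j\,dx$. For $\zeta\in C_c^\infty(B_R)$,
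\[
\int\zeta\,d\mu^j=\int_{U_j}\zeta(\varphi^j)\nabla\varphi^j\,dx\ \longrightarrow\ \Phi(A)\int\zeta\,dy .
\]
Moreover $\zeta\circ\varphi^j$ vanishes on $\partial U_j$. So for every smooth function $v$,
\[
0=\int_{U_j}\nabla v\wedge\nabla(\zeta\circ\varphi^j)\,dx=\sum_{l=1}^2\int_{U_j}\partial_l\zeta(\varphi^j)\;\nabla v\wedge\nabla\varphi_l^j\,dx .
\]
We take $v=x_2,\ u_1^j,\ u_2^j,\ x_1$ and use \eqref{brackets}. These choices show, respectively, that $\partial_1\mu^j_{11}$, $\partial_2\mu^j_{11}$, $\partial_1\mu^j_{22}$, $\partial_2\mu^j_{22}$ are, in $B_R$, divergences of measures of mass at most $C\int_Ve^j$. The off-diagonal entries of $\mu^j$ themselves have mass at most $\int_Ve^j$.

Thus each entry of $\mu^j$ satisfies $\nabla\mu^j_{il}=\dv E^j$ in $B_R$, for a matrix-valued measure $E^j$ whose mass tends to zero. The distribution $\mu^j_{il}-\Delta^{-1}\dv\dv E^j$ is harmonic in $B_R$. It converges to $\Phi(A)_{il}$ in distributions, hence locally uniformly. The function $\sup_t|\eta_t*\Delta^{-1}\dv\dv E^j|$ is bounded by a maximal truncated Calder\'on--Zygmund integral of $E^j$ plus $CM(E^j)$. Both operators are of weak type $(1,1)$ \cite[Chapters I and II]{Stein}. We conclude that
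\begin{equation}\label{target}
\sup_{0<t\le1}|\eta_t*\mu^j-\Phi(A)|\to0\qquad\text{in measure on }B_{R-2}.
\end{equation}

\emph{Step 2: stopping radii.} Fix $0<\lambda<1/4$ and $K>1$. Constants $C$ will not depend on $j$ or $K$. Choose $\varepsilon_j\to0$ with $\varepsilon_j^{-1}\int_V(e^j)^q\to0$, and define
\begin{align*}
\Gamma_j&:=\{x\in U_j:\ M(\mathbf 1_V|\nabla\varphi^j|^q)(x)\le K^q\},\\
T_j&:=\{x\in\Gamma_j\cap B_1:\ M(\mathbf 1_V(e^j)^q)(x)\le\varepsilon_j,\ \ |\nabla\varphi^j(x)-A|>\lambda\}.
\end{align*}
The weak-type inequality for $M$ and H\"older's inequality give
\begin{equation}\label{bad}
\begin{gathered}
\Lb\big(B_1\cap\{|\nabla\varphi^j-A|>\lambda\}\big)\le\Lb(T_j)+CK^{-q}+o(1),\\
\int_{U_j\setminus\Gamma_j}|\nabla\varphi^j|\,dx\le CK^{1-q}.
\end{gathered}
\end{equation}
By Poincar\'e's inequality on dyadic discs,
\begin{equation}\label{poincare}
|\varphi^j(x)-\langle\varphi^j\rangle_{B(x,t)}|\le CKt\qquad\text{for }x\in\Gamma_j,\ 0<t\le1 .
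\end{equation}
Since $\varphi^j\to\varphi$ in $L^1_{\rm loc}$, it follows that $\sup_{\Gamma_j}|\varphi^j-\varphi|\to0$.

For each $t_0>0$, the means $\langle\nabla\varphi^j\rangle_{B(x,t)}$ tend to $A$ uniformly in $x\in B_1$ and $t\in[t_0,1]$. So for large $j$ and $x\in T_j$ there is a largest radius $t(x)\in(0,1)$ with
\[
|\langle\nabla\varphi^j\rangle_{B(x,t(x))}-A|=\lambda .
\]
This deviation is at most $\lambda$ for all radii in $[t(x),1]$, and $\sup_{T_j}t(x)\to0$.

Suppose that $x_j\in T_j$ and $t(x_j)\le t_j\to0$. Consider the rescaled maps
\[
\psi^j(z):=t_j^{-1}\big(\varphi^j(x_j+t_jz)-\varphi^j(x_j)\big),\qquad\tilde u^j(z):=t_j^{-1}u^j(x_j+t_jz).
\]
By the two maximal function bounds and \eqref{poincare}, a subsequence of $(\tilde u^j,\psi^j)$ is admissible. By Lemma \ref{lem:affine} its limit is affine. By \eqref{poincare} again, the convergence is uniform on bounded parts of the sets $(\Gamma_j-x_j)/t_j$, which contain $0$. The limit is therefore $z\mapsto A'z$ with $|A'-A|\le\lambda$, and equality holds if $t_j=t(x_j)$. In particular $|A'z|\ge\frac34|z|$.

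Define $\gamma>0$ by $3\gamma:=\min\{|\Phi(A')-\Phi(A)|:|A'-A|=\lambda\}$. We claim that for all large $j$, all $x\in T_j$ and $t=t(x)$,
\begin{align}
|\varphi^j(x')-\varphi^j(x)|&\ge\tfrac12|x'-x|&&\text{if }x'\in\Gamma_j,\ |x'-x|\ge t,\label{sep}\\
\Big|\int_{B(x,5t)}\eta_t(y-\varphi^j)\,\nabla\varphi^j\,dx'-\Phi(A)\Big|&\ge2\gamma&&\text{if }y\in B(\varphi^j(x),t).\label{dev}
\end{align}
Suppose that \eqref{sep} fails along a subsequence, at points $x_j,x_j'$. Then $t_j:=|x_j'-x_j|\to0$, because $\sup_{\Gamma_j}|\varphi^j-\varphi|\to0$. Rescaling gives a unit vector $z$ with $|A'z|\le\frac12$, which is impossible. Suppose that \eqref{dev} fails along a subsequence, and rescale with $t_j=t(x_j)$. The integral becomes $\int_{B_5}\eta(\bar y_j-\psi^j)\nabla\psi^j\,dz$ with $|\bar y_j|\le1$. Along a further subsequence it tends to $\int_{B_5}\eta(\bar y-A'z)A'\,dz=\Phi(A')$, where $|A'-A|=\lambda$. This contradicts the choice of $\gamma$.

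\emph{Step 3: covering.} Let $\nu^j$ be the image under $\varphi^j$ of $\mathbf 1_{U_j\setminus\Gamma_j}|\nabla\varphi^j|\,dx$. Let $x,t,y$ be as in \eqref{dev}. By \eqref{sep}, the points of $\Gamma_j\setminus B(x,5t)$ contribute nothing to $\eta_t*\mu^j(y)$. Hence
\[
|\eta_t*\mu^j(y)-\Phi(A)|+\eta_t*\nu^j(y)\ge2\gamma .
\]
Let $N_j$ be the set of $y\in B_{R-2}$ at which this inequality holds for some $t\le1$. For large $j$ it contains all discs $B(\varphi^j(x),t(x))$ with $x\in T_j$. By \eqref{target}, \eqref{bad} and the weak-type inequality for $M(\nu^j)$,
\[
\Lb(N_j)\le C\gamma^{-1}K^{1-q}+o(1).
\]
Vitali's lemma gives points $x_i\in T_j$ such that the discs $B(x_i,2t(x_i))$ are disjoint and the discs $B(x_i,10t(x_i))$ cover $T_j$. By \eqref{sep}, the discs $B(\varphi^j(x_i),t(x_i))$ are disjoint. Therefore $\Lb(T_j)\le100\,\Lb(N_j)$. We insert this in \eqref{bad}, let $j\to\infty$, and then let $K\to\infty$.
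\end{proof}

A good-$\lambda$ argument, in the manner of Burkholder and Gundy \cite{BG}, turns this compactness into an estimate.

\begin{lemma}\label{lem:korn}
There is a constant $C$ such that, for all $u\in C^\infty(\R^2;\R^2)$ and $\varphi\in C_c^\infty(\R^2;\R^2)$,
\[
\int_{\R^2}|\nabla\varphi|^2\,dx\le C\int_{\R^2}e(u,\varphi)^2\,dx .
\]
\end{lemma}

\begin{proof}
Let $K>1$, $0<\tau<1/80$ and $\varepsilon>0$. Call a point $x$ \emph{good} if $A:=\nabla\varphi(x)\ne0$ and
\[
M(|\nabla\varphi|^q)(x)\le K^q|A|^q,\qquad M(e^q)(x)\le\varepsilon^q|A|^q .
\]
The mean of $|\nabla\varphi-A|$ over $B(x,t)$ tends to $0$ as $t\to0$ and to $|A|$ as $t\to\infty$. So it equals $|A|/10$ on some disc $D_x$ centred at $x$. We claim that if $\varepsilon$ is small enough, depending only on $K$ and $\tau$, then at every good point
\begin{equation}\label{ring}
\Big\langle\big||\nabla\varphi-A|-\tfrac1{10}|A|\big|\Big\rangle_{D_x}\le2\tau|A| .
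\end{equation}
Otherwise there are counterexamples with $\varepsilon_j\to0$. We normalize them so that $D_x=B_1$, $|A_j|=1$ and $\langle\varphi^j\rangle_{B_1}=0$. Since $e^j(0)\le\varepsilon_j$, a subsequence of $A_j$ converges to one of the matrices $\diag(\pm1,\pm1)/\sqrt2$. The means $\langle\nabla\varphi^j\rangle_{B_1}$ lie within $1/10$ of $A_j$, so a further subsequence is admissible. By Lemma \ref{lem:strong}, $|\nabla\varphi^j-A_j|$ converges in $L^1(B_1)$ to a constant, which must be $1/10$. This proves the claim.

By \eqref{ring} and Chebyshev's inequality, we have $\frac1{20}|A|<|\nabla\varphi-A|<\frac3{20}|A|$ on $D_x$, outside a set of measure at most $40\tau\Lb(D_x)$. For $l\in\mathbb Z$, divide the shell $\{2^l\le|A|<2^{l+1}\}$ into a fixed number of cells of diameter at most $2^l/20$. If $\mathcal Z$ is such a cell and $x$ is a good point with $\nabla\varphi(x)\in\mathcal Z$, then
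\[
\Lb\big(D_x\cap\{\nabla\varphi\in\mathcal Z\}\big)\le40\tau\,\Lb(D_x)\le80\tau\,\Lb\big(D_x\cap\{|\nabla\varphi|>2^{l-1}\}\big).
\]
By Besicovitch's covering theorem, the good points with $\nabla\varphi\in\mathcal Z$ have measure at most $C\tau\,\Lb(\{|\nabla\varphi|>2^{l-1}\})$. We multiply by $4^{l+1}$ and sum over all cells and all $l$. This shows that the good points contribute at most $C\tau\int|\nabla\varphi|^2$ to $\int|\nabla\varphi|^2$.

At all other points, $|\nabla\varphi|^2\le K^{-2}M(|\nabla\varphi|^q)^{2/q}+\varepsilon^{-2}M(e^q)^{2/q}$. Since $M$ is bounded on $L^{2/q}$, we arrive at
\[
\int|\nabla\varphi|^2\,dx\le C(\tau+K^{-2})\int|\nabla\varphi|^2\,dx+C\varepsilon^{-2}\int e^2\,dx
\]
with an absolute constant $C$. It remains to fix $\tau$ small and $K$ large.
\end{proof}

\subsection{The energy function}

We use the coordinates
\[
X=\begin{pmatrix}a+b&d-c\\ d+c&a-b\end{pmatrix},\qquad|X|^2=2(a^2+b^2+c^2+d^2),\qquad\det X=a^2-b^2+c^2-d^2 .
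\]
For $k>0$ we define
\[
f_k(X):=(a^2+b^2)^2+(a^2+c^2+d^2)^2+\big(b^2+c^2+(d+k)^2\big)^2-4a^2-4k^3d-k^4+2 .
\]

\begin{theorem}\label{thm:quartic}
For all sufficiently large $k$, the quartic polynomial $f=f_k$ has the following properties.
\begin{enumerate}
\item[(i)] It is polyconvex and non-negative, it vanishes exactly at $\pm I_2$, and $f(X)\ge C^{-1}|X|^4-C$.
\item[(ii)] It is integral convex. Moreover, for all $y\in W^{1,4}(\Omega;\R^2)$ and $\varphi\in W_0^{1,4}(\Omega;\R^2)$,
\[
I(y+\varphi)+I(y-\varphi)-2I(y)\ge\int_\Omega|\nabla\varphi|^2\,dx .
\]
\item[(iii)] It is not the sum of a convex function and a null Lagrangian.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S:=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $D:=\diag(1,-1)$. Let $Y$ have the coordinates $(\alpha,\beta,\gamma,\delta)$. Put $Z:=I_2+\frac2kSX$, so that $|X|=\frac k2|Z-I_2|$ and $|X+kS|=\frac k2|Z+I_2|$. For Euclidean vectors $z,w$ we have
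\[
|z+w|^4-|z|^4-4|z|^2z\cdot w=(2z\cdot w+|w|^2)^2+2|z|^2|w|^2\ge2|z|^2|w|^2 .
\]
Applied to the first three terms of $f$, this yields
\begin{equation}\label{bregman}
f(X+Y)-f(X)-\nabla f(X)\cdot Y\ge\tfrac14k^2\,W(Z,Y)-4\alpha^2,
\end{equation}
where
\[
W(Z,Y):=|Z-I_2|^2\alpha^2+|Z+I_2|^2\beta^2+(|Z|^2+2)(\gamma^2+\delta^2).
\]
Note that at least one of the numbers $|Z\pm I_2|^2$ is not less than $2$.

(i) The growth bound is immediate from the terms of degree four. Next,
\[
f(X)\ge2(a^2-1)^2+b^4+(c^2+d^2)^2+\big((d+k)^4-k^4-4k^3d\big),
\]
and the last bracket is non-negative by convexity. As $f(\pm I_2)=0$, this identifies the wells. Let $k^2\ge8$. If $|Z-I_2|^2\ge2$, the right-hand side of \eqref{bregman} is non-negative for all $Y$. If $|Z+I_2|^2\ge2$, it is at least $4(\beta^2+\delta^2-\alpha^2)\ge-4\det Y$ for all $Y$. Thus $f$ is supported at every $X$ by an affine function of the minors, and so it is polyconvex.

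(ii) Write $Y=\alpha I_2+\beta D+N$, where $N$ is off-diagonal. Then $\adj Y=\alpha I_2-\beta D-N$, and
\[
Z\adj Y-Y=\alpha(Z-I_2)-\beta(Z+I_2)D-(Z+I_2)N .
\]
Also $|N|^2=2(\gamma^2+\delta^2)$ and $\big||Y_{11}|-|Y_{22}|\big|=2\min(|\alpha|,|\beta|)$. Hence $e(u,\varphi)^2\le CW(\nabla u,\nabla\varphi)$ with an absolute constant. By Lemma \ref{lem:korn}, there is an absolute $c_0>0$ such that
\[
\int W(\nabla u,\nabla\varphi)\,dx\ge c_0\int|\nabla\varphi|^2\,dx .
\]
Let $y\in C^\infty(\R^2;\R^2)$ and $\varphi\in C_c^\infty(\Omega;\R^2)$, and take $u(x):=x+\frac2kSy(x)$. We add \eqref{bregman} for $Y=\pm\nabla\varphi$, integrate, and use $4\alpha^2\le2|Y|^2$. This gives
\[
I(y+\varphi)+I(y-\varphi)-2I(y)\ge\big(\tfrac12c_0k^2-4\big)\int_\Omega|\nabla\varphi|^2\,dx .
\]
For $c_0k^2\ge10$, assertion (ii) follows by density.

(iii) A null Lagrangian on $\R^{2\times2}$ is an affine function plus $\kappa\det$. Suppose that $f-\kappa\det$ is convex. On the line $X=tI_2$ it equals $2t^4-(4+\kappa)t^2+2$, so $\kappa\le-4$. On the line $X=-kS+tD$ it equals $2t^4+\kappa t^2$ plus a constant, so $\kappa\ge0$. This is a contradiction.
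\end{proof}

\begin{remark}
In the proof of Theorem \ref{thm:plane}, the decomposition was derived from \eqref{crit} without any growth condition. So $f_k$ also shows that the exponent $4$ in Theorem \ref{thm:general} is optimal. The lower bound on $k$ is not explicit, because Lemma \ref{lem:korn} is proved by compactness.
\end{remark}

\section{Uniqueness and non-uniqueness of minimizers}\label{sec:unique}

Let $1<p<\infty$, and let $f:\R^{m\times n}\to\R$ be quasiconvex with
\begin{equation}\label{growth}
C^{-1}|X|^p-C\le f(X)\le C(1+|X|^p).
\end{equation}
Fix $\Omega$ and $y_0\in W^{1,p}(\Omega;\R^m)$, and put $\mathcal A:=y_0+W_0^{1,p}(\Omega;\R^m)$. The functional $I$ is coercive and sequentially weakly lower semicontinuous on $\mathcal A$ \cite[Chapter 8]{Dac}. So for every load $\ell\in C_c^\infty(\Omega;\R^m)$ the problem
\begin{equation}\label{min}
\min_{y\in\mathcal A}\ I(y)-\int_\Omega\ell\cdot y\,dx
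\end{equation}
has a solution. It is a known principle that a non-convex coercive functional acquires several minimizers under some linear perturbation, see e.g.\ \cite{Ricceri}. We include a proof of the version we need.

\begin{lemma}\label{lem:loads}
The set of solutions of \eqref{min} is convex for every $\ell\in C_c^\infty(\Omega;\R^m)$ if and only if $f$ is integral convex.
\end{lemma}

\begin{proof}
A convex functional has a convex set of minimizers. For the converse, choose linearly independent $\ell_1,\ell_2,\ldots\in C_c^\infty(\Omega;\R^m)$ whose span is dense in $L^{p'}$. The map $\pi_Ny:=(\int_\Omega\ell_i\cdot y\,dx)_{i\le N}$ sends $\mathcal A$ onto $\R^N$. By the direct method and Poincar\'e's inequality,
\[
J_N(\xi):=\min\{I(y):y\in\mathcal A,\ \pi_Ny=\xi\}
\]
is finite, lower semicontinuous and superlinear. For $\lambda\in\R^N$, the minimizers of $\xi\mapsto J_N(\xi)-\lambda\cdot\xi$ are the images under $\pi_N$ of the solutions of \eqref{min} with $\ell=\sum\lambda_i\ell_i$. So they form a convex set.

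Fix $\xi$. By superlinearity and lower semicontinuity, the convex envelope $J_N^{**}(\xi)$ equals $\sum\theta_iJ_N(\xi_i)$ for some convex combination $\xi=\sum\theta_i\xi_i$ with $\theta_i>0$ \cite[Chapter IX]{ET}. Let $\lambda$ be a subgradient of $J_N^{**}$ at $\xi$. Then every $\xi_i$ is a minimizer for this $\lambda$, hence so is $\xi$, and $J_N(\xi)=J_N^{**}(\xi)$. Thus $J_N$ is convex.

Finally, let $y\in\mathcal A$, and let $y_N$ attain $J_N(\pi_Ny)$. Then $I(y_N)\le I(y)$, so $y_N$ is bounded in $W^{1,p}$. Since $\pi_Ny_N=\pi_Ny$, it converges weakly to $y$. Lower semicontinuity gives $J_N(\pi_Ny)\to I(y)$. So $I$ is convex on $\mathcal A$, as a pointwise limit of convex functionals.
\end{proof}

\begin{theorem}
Let $f$ be quasiconvex and satisfy \eqref{growth}, and let $\Omega$ and $y_0$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $m=n=2$ and $p<4$. If $f-\kappa\det$ is convex for some $\kappa$, the solutions of \eqref{min} form a convex set for every $\ell$. Otherwise, there is $\ell\in C_c^\infty(\Omega;\R^2)$ for which \eqref{min} has at least two solutions.
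\item[(ii)] Let $m=3$, with $n=3$ and $p<3$, or with $n=2$ and $p<4$. If $f$ is frame invariant and not convex, there is $\ell\in C_c^\infty(\Omega;\R^3)$ for which \eqref{min} has at least two solutions.
\item[(iii)] Let $m=n=2$ and $p=4$, and let $f=f_k$ be the double well of Theorem \ref{thm:quartic}. Then \eqref{min} has exactly one solution for every $\ell$, although $f-\kappa\det$ is convex for no $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) follows from Lemma \ref{lem:loads} and Theorem \ref{thm:plane}. Assertion (ii) follows from Lemma \ref{lem:loads} and Corollary \ref{cor:frame}. In (iii), Theorem \ref{thm:quartic} shows that $f_k$ is quasiconvex and satisfies \eqref{growth}, and that $I$ is strictly convex on $\mathcal A$.
\end{proof}

\end{document}
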